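# Community Covariance with Continuous Vertex Labels: Sharp Rates for Estimation and Testing Between Binary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two graphs on the same $n$ vertices can look correlated merely because they share vertex labels. For a fixed number of communities, community correlations remove this effect and measure the remaining edge dependence to accuracy $1/n$. We determine how far this accuracy extends to continuous labels. The labels are observed and drawn independently from a known density on $[0,1]^d$ that is bounded above and below. Distinct vertex pairs are independent given the labels, and the edge probabilities are $s$-Hölder. The worst-case accuracy $1/n$ survives if and only if $s\ge d/2$. With $\theta=4s/(d+4s)$, the minimax error for estimating the conditional covariance, averaged over the observed vertex pairs, has order $n^{-\min\{1,\,3\theta/2,\,\theta+\theta^2\}}$. We also find, for every $s$ and $d$, the smallest average covariance that a test of conditional independence can detect. Testing is polynomially easier than estimation exactly when $s<d/4$. All upper and lower bounds match up to constants.

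## 1 Introduction

A correlation is most informative after the common causes of the two variables have been accounted for. In graph data these causes are often attributes of the vertices. Two brain networks share the locations of their regions, and two social networks share the ages and addresses of their members.

Shen, Arroyo, Xiong and Vogelstein (2019) treat categorical attributes. They compute a covariance and a correlation between two binary graphs inside each pair of communities. With a fixed number of communities, these statistics fluctuate on the scale $1/n$, as one would expect from about $n^2$ independent observations.

The obvious way to handle a continuous attribute in $[0,1]^d$ is to use cubes of side $h$ as communities. This leaves some confounding behind. Suppose the labels are uniform and the graphs are conditionally independent, both with edge probability $(1+x_1+y_1)/4$ between labels $x$ and $y$. Every population community covariance then equals $h^2/96$. Communities of growing size need $h\gg n^{-1/d}$, so this spurious covariance is much larger than $1/n$ when $d\ge2$. How much of the loss is due to binning, and how much is unavoidable?

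For independent observations the answer is known. Robins et al. (2008, 2009) consider $N$ observations with a $D$-dimensional covariate of known density and $s$-Hölder regression functions. They show that the expected conditional covariance has minimax rate $N^{-\min\{1/2,\,4s/(D+4s)\}}$. Y. Shen et al. (2020) study the related problem of variance estimation, and Neykov et al. (2021) give minimax conditional independence tests. These results do not cover graphs, where about $n^2$ edges share only $n$ labels.

For graphs, the closest work is Song, Priebe and Tang (2023). They prove a general detection barrier at correlation $1/n$ and attain it for fixed block models. For dense graphs with unobserved positions and fixed, infinitely differentiable link functions, their test detects correlations of order $n^{-1/2+\epsilon}$. Sawaya and Olhede (2026) test edgewise independence in multiplex block models. Graham, Niu and Powell (2020) obtain minimax rates for dyadic regression, where the target is the regression function itself. To our knowledge, sharp rates for the conditional covariance of two graphs with continuous labels were not known.

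In this paper we find those rates, assuming observed labels with a known density bounded above and below, and Hölder edge probabilities. When $s<d/2$, every method is polynomially less accurate than $1/n$. Still, the best method is polynomially more accurate than would be possible if each edge had its own independent labels. When $s<d/4$, estimation and testing have different exponents.

We use three established tools: projection-kernel U-statistics (Laurent, 1996; Robins et al., 2008), differences between nearby observations (Robins et al., 2008; Y. Shen et al., 2020), and mixtures of random bumps (Birgé and Massart, 1995; Robins et al., 2009). The main new ingredient is a two-scale construction that hides dependence from all the edges of two similar vertices at once. Section 2 defines the model, Section 3 states the lower bounds, and Section 4 gives methods that attain them. The appendix contains the proofs.

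## 2 Defining Graph Dependence Given Continuous Labels

### 2.1 The Smooth Label Model

Fix $s,L>0$, $B\ge1$ and an integer $d\ge1$. Let $\nu$ be a known distribution on $[0,1]^d$ with density between $1/B$ and $B$. The density need not be smooth.

We observe independent labels $Y_1,\dots,Y_n\sim\nu$ and two undirected binary graphs $\mathbf A_1,\mathbf A_2$ without self-loops. Write
$$U_{ij}=2\mathbf A_1(i,j)-1,\qquad V_{ij}=2\mathbf A_2(i,j)-1 .$$
Given the labels, the pairs $(U_{ij},V_{ij})$ for $i<j$ are independent, with
$$\mathrm{Prob}(U_{ij}=u,V_{ij}=v\mid Y_i=x,Y_j=y)=\tfrac14\big\{(1+uf(x,y))(1+vg(x,y))+uv\,c(x,y)\big\}.\tag{1}$$
Here $f,g,c$ are symmetric measurable functions that make (1) nonnegative. They are the two conditional means and the conditional covariance.

The model class $\mathcal P$ requires $f$ and $g$ to lie in the $s$-Hölder ball of radius $L$ on $[0,1]^{2d}$. That is, their derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of top order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$. No smoothness is required of $c$.

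### 2.2 Conditional Independence between Graphs

The community covariance at a pair of labels is
$$\Sigma(x,y)=\mathrm{Cov}\big(\mathbf A_1(i,j),\mathbf A_2(i,j)\mid Y_i=x,Y_j=y\big)=c(x,y)/4 .$$

**Definition 1.** The graphs are *conditionally independent given the labels* if $\Sigma\equiv0$.

By (1), this makes the two entire adjacency matrices conditionally independent.

## 3 Population Covariances and Lower Bounds

### Average Community Covariance

We consider two averages:
$$\bar\Sigma=\iint\Sigma\,d\nu\,d\nu,\qquad \bar\Sigma_n=\binom n2^{-1}\sum_{i<j}\Sigma(Y_i,Y_j).$$
We use $\bar\Sigma$ to measure the distance of an alternative from conditional independence. The target of estimation is $\bar\Sigma_n$, the dependence among the vertices actually observed.

### The Two Exponents

For $0\le\beta\le s$, put
$$\gamma(\beta)=\min\left\{1,\ \frac{6s}{d+4s},\ \frac{4s(d+8\beta)}{d^2+8\beta d+16\beta s}\right\}.\tag{2}$$
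The estimation and testing exponents are
$$\gamma_E=\gamma(s),\qquad \gamma_T=\gamma\big((s-1)_+\big).$$
With $\theta=4s/(d+4s)$, we have $\gamma_E=\min\{1,3\theta/2,\theta+\theta^2\}$. For $s\le1$, we have $\gamma_T=\min\{1,6s/(d+4s),4s/d\}$.

The third entry of (2) is strictly decreasing in $\beta$. At $\beta=s$, it is smaller than the second exactly when $s<d/4$. Hence $\gamma_T>\gamma_E$ if $s<d/4$, and $\gamma_T=\gamma_E$ otherwise.

### Lower Bounds

In all four theorems, constants depend only on $s,d,L,B$ and, where it appears, $\alpha$.

**Theorem 1.** *For each $\alpha\in(0,1)$ there is $c_0>0$ with the following property. For all large $n$ there is $\sigma_n\ge c_0n^{-\gamma_T}$ such that every test satisfies*
$$\sup_{\mathcal P:\ \Sigma\equiv0}\mathrm{Prob}(\text{reject})+\sup_{\mathcal P:\ \Sigma\equiv\sigma_n}\mathrm{Prob}(\text{accept})\ge1-\alpha .$$

**Theorem 2.** *There is $c_0>0$ such that, for all large $n$, every estimator satisfies*
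$$\sup_{\mathcal P}E|\hat\Sigma-\bar\Sigma_n|\ge c_0n^{-\gamma_E}.$$
*This remains true if $\Sigma$ is also required to lie in the Hölder ball.*

The alternatives in Theorem 1 have the same covariance on every edge. Their edge probabilities tend uniformly to $1/2$, so their community correlation is $(4+o(1))\sigma_n$ at every pair of labels. Both theorems also apply to methods that do not observe the labels.

The idea of the construction is as follows. A shared random fluctuation of width $h$ and height $h^s$ imitates a covariance $h^{2s}$. Only pairs of vertices with labels within about $h$ of each other can expose the imitation. There are about $n^2h^d$ such pairs, and each can be compared along $n$ edges. The balance $n^3h^{d+4s}=1$ gives the second entry of (2).

The third entry arises because those $n$ comparisons all involve the same two vertices. We add a wider fluctuation, whose correlation between the graphs varies randomly from place to place. It acts as a random effect common to all $n$ comparisons, so it does not average out.

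## 4 Sample Method and Optimality

### 4.1 Sample Covariance and Independence Testing

- **Input:** The graphs, the labels, $s$, $\nu$, and a threshold constant $C_1$.

- **Step 1 (Bandwidths):** Take $\beta=s$ for Steps 4 and 5, and $\beta=(s-1)_+$ for Step 6. Put $r=n^{-\gamma(\beta)}$ and $\Delta=d^2+8\beta d+16\beta s$. Call the parameters *rough* if
$$d^2+8(\beta-s)d>16\beta s .$$
This says that the third entry of (2) is below the second, and it implies $s<d/4$. Set
$$(h,H)=\begin{cases}\big(n^{-2(d+8\beta)/\Delta},\ n^{-2(d+8\beta-4s)/\Delta}\big)&\text{if rough},\\ \big(n^{-3/(d+4s)},\ n^{-1/d}\big)&\text{if not rough and }s<d/2,\\ \big(n^{-1/d},\ n^{-1/d}\big)&\text{if }s\ge d/2.\end{cases}$$

- **Step 2 (Kernels):** The $h$-grid divides $[0,1]^d$ into $\lceil1/h\rceil^d$ equal cubes. Let $\Pi_h$ be the kernel of the orthogonal projection in $L^2(\nu)$ onto functions that are polynomials of degree at most $\lceil s\rceil-1$ on each cube. Define $\Pi_H$ in the same way.

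- **Step 3 (Row Covariances):** Fix disjoint vertex sets $I$ (rows) and $J$ (columns) of size $m=\lfloor n/2\rfloor$. For $i,i'\in I$, possibly equal, define
$$Z(i,i')=\frac1{m(m-1)}\sum_{j\ne j'\in J}U_{ij}\big\{V_{i'j}-\Pi_H(Y_j,Y_{j'})V_{i'j'}\big\}.$$

- **Step 4 (Estimation):** Compute
$$T=\frac1{m(m-1)}\sum_{i\ne i'\in I}\big\{Z(i,i)-\Pi_h(Y_i,Y_{i'})Z(i,i')\big\}.$$
Let $\hat\Sigma$ be the average of $T/4$ over all choices of $(I,J)$. This is an average over quadruples of distinct vertices, so it has $O(n^4)$ terms.

- **Step 5 (Testing when $s\ge d/4$):** Reject conditional independence if $|T|>C_1r$.

- **Step 6 (Testing when $s<d/4$):** Draw $N\sim\mathrm{Poisson}(m/2)$ and keep the first $N$ rows, accepting if $N>m$. A grid cube $Q$ is a *twin cube* if it contains exactly two of their labels, say $Y_i,Y_{i'}$. For such a cube put
$$D_Q=\tfrac12\{Z(i,i)+Z(i',i')-Z(i,i')-Z(i',i)\}.$$
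Sum over the twin cubes of the $h$-grid to obtain
$$T^*=\sum_Qw_Q\,\Pi_h(Y_i,Y_{i'})D_Q,\qquad w_Q=\frac{\nu(Q)^2}{\mathrm{Prob}(Q\text{ is a twin cube})}.$$
Let $\eta=d/2-2\min(s,1)>0$. For each integer $\ell\ge0$ with $(2^\ell h)^d\le1/n$, set
$$M_\ell=n^2(2^\ell h)^d,\qquad \lambda_\ell=C_1M_\ell\,r\,2^{-\eta\ell/2}.$$
Reject if $|T^*|>C_1r$, or if $|D_Q|>\lambda_\ell$ for some $\ell$ and some twin cube of the $2^\ell h$-grid.

- **Output:** $\hat\Sigma$ and the decision.

#### Relation to Community Covariances

Without the $\Pi_H$ term, $D_Q$ is eight times the average, over $j\in J$, of the sample community covariance for the communities $\{i,i'\}$ and $\{j\}$. Step 6 thus uses very small communities, and the kernels remove the remaining bias. Its second rejection rule catches dependence concentrated on a few vertices.

### 4.2 Optimality of the Sample Method

**Theorem 3.** *For all large $n$, the estimator of Step 4 satisfies $\sup_{\mathcal P}E(\hat\Sigma-\bar\Sigma_n)^2\le Cn^{-2\gamma_E}$.*

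**Theorem 4.** *For each $\alpha\in(0,1)$ there are $C_1$ and $C$ such that the following holds for all large $n$, uniformly over $\mathcal P$. The test of Steps 5 and 6 rejects with probability at most $\alpha$ if $\Sigma\equiv0$, and with probability at least $1-\alpha$ if $|\bar\Sigma|\ge Cn^{-\gamma_T}$.*

**Corollary 1.** *Over $\mathcal P$, the minimax error for $\bar\Sigma_n$ has order $n^{-\gamma_E}$, and the smallest uniformly detectable $|\bar\Sigma|$ has order $n^{-\gamma_T}$. Each has order $1/n$ if and only if $s\ge d/2$.*

For comparison, suppose every edge had its own independent pair of labels. The result of Robins et al., with $N\asymp n^2$ and $D=2d$, would give the exponent $\min\{1,4s/(d+2s)\}$. This is strictly smaller than $\gamma_E$ whenever $s<d/2$.

| $(s,d)$ | Estimation with independent edge labels | $\gamma_E$ | $\gamma_T$ |
|---|---|---|---|
| $(1,2)$ | $1$ | $1$ | $1$ |
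| $(1,3)$ | $4/5$ | $6/7$ | $6/7$ |
| $(1,8)$ | $2/5$ | $4/9$ | $1/2$ |
| $(2,16)$ | $2/5$ | $4/9$ | $6/13$ |

The last two rows show that the testing exponent is not a function of $s/d$ alone.

## 5 Conclusion

In the smooth label model, the $1/n$ accuracy of community covariances extends to continuous labels exactly when $s\ge d/2$. Below that threshold, (2) gives the best possible exponents for estimation and testing.

The lower bounds continue to hold if $\nu$ is unknown or the labels are latent, but we do not know whether they remain sharp. Adaptation to $s$, rates that track graph sparsity, and alternatives whose covariance averages to zero are also left open.

## References

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics* 23.

Graham, B. S., Niu, F. and Powell, J. L. (2020). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

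Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Annals of Statistics* 24.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Annals of Statistics* 49.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Sawaya, K. and Olhede, S. (2026). Dependencies in multiplex networks: a motif count approach. arXiv:2603.26225.

Shen, C., Arroyo, J., Xiong, J. and Vogelstein, J. T. (2019). Community correlations and testing independence between binary graphs. arXiv:1906.03661.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48.

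Song, Y., Priebe, C. E. and Tang, M. (2023). Independence testing for inhomogeneous random graphs. arXiv:2304.09132.

---

# APPENDIX

## Theorem Proofs

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s,d,L,B$, and $n$ is large. For $s<d/2$, substituting the bandwidths of Step 1 gives
$$\begin{gathered}r=h^{2s},\qquad h\le H,\qquad n^{-2}\le h^d=o(1/n),\qquad H^d\le1/n,\\ n^4h^{d+4s}H^d=1,\qquad n^2h^d(h/H)^{4\beta}\ge1 .\end{gathered}\tag{A1}$$
In the rough case we also have
$$n^2h^d(h/H)^{4\beta}=1,\qquad n^2H^{d+8s}\le1 .\tag{A2}$$
The last inequality is equivalent to $d+12\beta\ge8s$, which is clear for $\beta=s$. It holds in the other cases because roughness gives $d>8s$ when $\beta=0$, and $d>8$ when $\beta=s-1>0$.

### The Construction for Theorems 1 and 2

Let $s<d/2$. The construction has a testing version, with $\beta=(s-1)_+$, and an estimation version, with $\beta=s$. Fix $\epsilon\in(0,1)$ and put
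$$h_0=\epsilon h,\qquad a=a_0H^s,\qquad b=a_0h_0^s,$$
where $a_0$ is a small constant. No implied constant below depends on $\epsilon$.

**Cells, blocks and layers.** Fix a smooth $\phi$, compactly supported in $(-1,1)^d$, with $\sum_{k\in\mathbb Z^d}\phi(x-k)^2=1$. The *cells* are the cubes $Q_k=H(k+(-1,1)^d)$ that meet $[0,1]^d$. Each point lies in at most $2^d$ cells.

A *block* is an unordered pair of disjoint cells, written $(k,l)$ in a fixed order. Its region is $(Q_k\times Q_l)\cup(Q_l\times Q_k)$. We define functions on $Q_k\times Q_l$, extend them symmetrically to the region, and set them to zero elsewhere. In particular, let
$$\omega_{kl}(x,y)=\phi(x/H-k)\phi(y/H-l).$$
Then $\sum\omega_{kl}^2\le1$, with equality when $|x-y|_\infty\ge4H$.

Each region meets $O(1)$ others. Greedy colouring therefore divides the blocks into $O(1)$ *layers*, each consisting of blocks with disjoint regions.

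**Fine fields.** For each block independently, let
$$W(x,y)=\sum_{q,q'\in\mathbb Z^d}\xi_{qq'}\,\phi(x/h_0-q)\phi(y/h_0-q').$$
The $\xi_{qq'}$ are independent and take the values $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. Their first four moments are those of a standard normal. With $\kappa(x,x')=\sum_q\phi(x/h_0-q)\phi(x'/h_0-q)\in[-1,1]$, it follows that
$$EW^2=1,\qquad EW(x,y)W(x',y)=\kappa,\qquad EW(x,y)^2W(x',y)^2=1+2\kappa^2 .\tag{A3}$$
The same identities hold with the two arguments exchanged. Values of $W$ at points that are pairwise at least $2h_0$ apart in sup norm are mutually independent. Put $W_0=W$, and let $W_1$ be an independent copy.

**Coarse fields.** Define
$$\Lambda(x,x')=|x-x'|_2^2/H^2\quad\text{(testing)},\qquad \Lambda\equiv1\quad\text{(estimation)}.$$
In block $(k,l)$, let the vector $\psi(x,y)$ list the monomials of degree at most two in $(x/H-k,\,y/H-l)$. List the constant twice, in positions 1 and 2. There are fixed matrices $K_1,K_2$ with
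$$\psi(x,y)^\top K_1\psi(x',y')=\Lambda(x,x'),\qquad \psi(x,y)^\top K_2\psi(x',y')=\Lambda(y,y').$$

Within a layer, give each cell two parameters $t_k,\tau_k$. Given these, draw sign vectors $(\zeta,\zeta')$ independently for each block. Their density with respect to uniform signs is
$$1+\zeta^\top(t_kK_1+t_lK_2)\zeta'+\tfrac14(\tau_k+\tau_l)\zeta_1\zeta_2\zeta_1'\zeta_2' .\tag{A4}$$
Choose a constant $\epsilon_0>0$ so that (A4) is positive when all parameters lie in $[-2\epsilon_0,2\epsilon_0]$. Draw the parameters independently from a fixed even density supported in $[-\epsilon_0,\epsilon_0]$ whose square root is Lipschitz on $\mathbb R$.

Set $F=\zeta\cdot\psi$ and $G=\zeta'\cdot\psi$. Let a tilde denote evaluation at $(x',y')$, and write $p=\psi\cdot\tilde\psi$. Given the parameters, (A4) yields
$$\begin{gathered}EF\tilde F=EG\tilde G=p,\qquad EF\tilde G=t_k\Lambda(x,x')+t_l\Lambda(y,y'),\\ EFG\tilde F\tilde G=p^2+\tau_k+\tau_l .\end{gathered}\tag{A5}$$
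The law of $(F,G,W,W_1)$ is invariant under a global sign change, so all moments of odd total degree vanish.

**Perturbations.** A layer of *type* $\iota\in\{0,1\}$ is the sum over its blocks of the functions
$$f_{kl}=\omega_{kl}(aF+bW),\qquad g_{kl}=\omega_{kl}(aG+bW_\iota),$$
$$c_{kl}=\iota\,b^2\omega_{kl}^2\quad\text{(testing)},\qquad c_{kl}=-f_{kl}g_{kl}\quad\text{(estimation)}.$$
Derivatives of order $j$ of the coarse and fine parts are $O(a_0H^{s-j})$ and $O(a_0h_0^{s-j})$ respectively. For small $a_0$, the means therefore lie in the Hölder ball, even after summing over all layers. So does the covariance of a single layer in the estimation version. All these functions tend uniformly to zero, so (1) is a valid law.

**Lemma 1.** *Let $s<d/2$. Fix a layer and symmetric background functions $f^\circ,g^\circ,c^\circ$ bounded by $1/10$. Let $\mathbb Q_\iota$ be the law of the labels and graphs when a random layer of type $\iota$ is added to the background. In either version, uniformly in the background,*
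$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\lesssim\epsilon^{d/2}+o(1).$$

*Proof.* Condition on the labels, and let $N_k$ be the number of labels in $Q_k$. Since $nH^d\le1$, a union bound gives $\mathrm{Prob}(\max N_k\ge j)\le nC^j/j!$. At a cost of $o(1)$, we may assume $\max N_k\le\log n$.

Call a cell *marked* if it contains two labels at sup distance less than $2h_0$. Call it a *twin cell* if it is marked and $N_k=2$.

**(1) Block likelihoods.** Let $\vartheta=(t_k,\tau_k)_k$. Given $\vartheta$, different blocks are independent, and vertex pairs outside the layer follow the background law. Block $(k,l)$ contains $M=N_kN_l$ vertex pairs $e$.

Put $z_{kl}=f_{kl}g_{kl}+c_{kl}$. By (1), the likelihood ratio of the block relative to the background is
$$\mathcal L_\iota(\vartheta)=E\prod_e\big\{1+q_{e1}f_{kl}(e)+q_{e2}g_{kl}(e)+q_{e3}z_{kl}(e)\big\}.\tag{A6}$$
The coefficients $q_{e1},q_{e2},q_{e3}$ are bounded, and depend only on the background and the observed signs. Since $Ma\to0$, we have $\mathcal L_\iota\ge1/2$. Thus the squared Hellinger distance between two block laws is at most a constant times the largest squared difference of their likelihood ratios.

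For every block,
$$|\mathcal L_0(\vartheta)-\mathcal L_1(\vartheta)|\lesssim M^2b^2 .\tag{A7}$$
To see this, regard the product in (A6) as a polynomial in $b$. Its value at zero does not depend on $\iota$. Its derivative at zero has mean zero, and its second derivative is $O(M^2)$ on the relevant interval.

If neither cell is marked, then $\mathcal L_0(\vartheta)=\mathcal L_1(\vartheta)$. Indeed, given $(F,G)$, the factors in (A6) are independent and their means do not depend on $\iota$.

**(2) The case that is not rough.** Given the positions of any four labels, each fixed moment of the $N_k$ is $O(1)$. Choosing a close pair of vertices and then a vertex in the other cell gives
$$E\sum_{\text{blocks with a marked cell}}M^4\lesssim n^2h_0^d\cdot n .$$
Squared Hellinger distance is subadditive over independent blocks. By (A7), its expectation is $O(n^3h_0^db^4)=O(\epsilon^d)$, which proves this case. From now on assume the rough case.

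**(3) Shifting the parameters.** For a twin cell $k$ with labels $x,x'$, write $\kappa=\kappa(x,x')$ and $\Lambda=\Lambda(x,x')$, and define
$$t_k'=t_k+\frac{b^2\kappa}{a^2\Lambda},\qquad \tau_k'=\tau_k+\frac{2a^2b^2\kappa\,t_k\Lambda+b^4\kappa^2}{a^4}.\tag{A8}$$
Leave the other cells unchanged, and call the result $\vartheta'$. Put $\delta_k=b^2/(a^2\Lambda)$ for twin cells, and $\delta_k=0$ otherwise. Both shifts are $O(\delta_k)$, because $b\le a$ and $\Lambda\le4d$. Moreover,
$$E\sum_k\min(1,\delta_k^2)\lesssim\Gamma:=n^2\int_{|z|_\infty<2h_0}\min\Big\{1,\frac{(h_0/H)^{4s}}{\Lambda(0,z)^2}\Big\}\,dz\lesssim n^2h_0^d(h_0/H)^{4\beta}\le\epsilon^d .$$
The bound on the integral is immediate for estimation, and for testing with $s\le1$. For testing with $s>1$, it follows from $\int_{|z|_\infty<2h_0}|z|_2^{-4}dz\lesssim h_0^{d-4}$, valid since $d>8$. The final inequality uses (A2).

At a further cost of $O(\Gamma)$, we may assume that all shifts are at most $\epsilon_0$, for every $\vartheta$ in the support. Then $\vartheta'$ is admissible in (A4).

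In each cell, (A8) is a bijection with unit Jacobian that moves the support by $O(\delta_k)$. The square root of the parameter density is Lipschitz and compactly supported. Hence the squared Hellinger distance between the laws of $\vartheta$ and $\vartheta'$ is $O(\sum_k\delta_k^2)$. Replacing $\vartheta$ by $\vartheta'$ under type 1 therefore costs $O(\sqrt\Gamma)$ in expected total variation. It remains to compare $\mathcal L_0(\vartheta)$ with $\mathcal L_1(\vartheta')$.

**(4) Exact cancellation.** Suppose $k$ is a twin cell and $N_l=1$; the reverse order is symmetric. We claim that $\mathcal L_0(\vartheta)=\mathcal L_1(\vartheta')$.

The block has two vertex pairs, at $(x,y)$ and $(x',y)$. So (A6) depends only on the means of $(f,g,z)$ at these two points and on their cross moments. Drop the subscripts and the deterministic powers of $\omega_{kl}$. The moments $Ef$, $Eg$, $Ef\tilde z$, $Eg\tilde z$ and their counterparts with the points exchanged vanish by symmetry. By (A3) and (A5),
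$$Ef\tilde f=Eg\tilde g=a^2p+b^2\kappa,\qquad Ef\tilde g=E\tilde fg=a^2\{t_k\Lambda+t_l\Lambda(y,y)\}+(1-\iota)b^2\kappa .$$
The shift of $t_k$ matches these moments. This proves the claim for estimation, where $z=0$.

For testing, $\Lambda$ vanishes on the diagonal, so $EFG=0$. Under types 0 and 1 respectively,
$$z=a^2FG+abW(F+G)+b^2W^2,\qquad z=a^2FG+ab(FW_1+GW)+b^2WW_1+b^2 .$$
Thus $Ez=b^2$ for both types, and
$$Ez\tilde z=a^4(p^2+\tau_k+\tau_l)+2a^2b^2\kappa p+b^4(1+\kappa^2)+(1-\iota)\big(2a^2b^2\kappa\,t_k\Lambda+b^4\kappa^2\big).$$
The shift of $\tau_k$ matches this last moment, which proves the claim.

**(5) The remaining blocks.** By (A4), $\mathcal L_1$ is affine in the parameters. Expand the product in (A6) by total degree in $(a,b)$. Odd degrees contribute nothing, and degrees four and higher sum to $O(M^4a^4)$.

Among degrees zero and two, no term contributes to $\partial\mathcal L_1/\partial\tau_k$. Only the terms $a^2F(e)G(e')$ contribute to $\partial\mathcal L_1/\partial t_k$. If $k$ is a twin cell with labels $x,x'$, each of these contributes $O(a^2\Lambda(x,x'))$, by (A5). Since $a^2\Lambda\delta_k=b^2$, combining this with (A7) gives
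$$|\mathcal L_0(\vartheta)-\mathcal L_1(\vartheta')|\lesssim M^4\{b^2+a^4(\delta_k+\delta_l)\}.$$

By parts (1) and (4), the difference can be nonzero only if one cell, say $k$, is marked and one of the following holds:

- $N_k\ge3$ and $N_l\ge1$;
- $N_l\ge2$.

Count as in part (2). In the first case, the expected sum of $M^8$ is $O(n^2h_0^d\cdot nH^d\cdot n)$. In the second it is $O(n^2h_0^d\cdot n^2H^d)$. A twin cell occurs in these blocks only opposite a cell with at least two labels. So the expected sum of $M^8\min(1,\delta_k^2)$ over them is $O(\Gamma n^2H^d)$.

On the retained labels, the expected total squared Hellinger distance is therefore at most a constant times
$$n^4h_0^dH^db^4+n^2H^da^8\,\Gamma\lesssim\epsilon^d,$$
by (A1) and (A2). The block bounds are uniform in $\vartheta$. Convexity of total variation and the triangle inequality finish the proof. ∎

### Proof of Theorem 1

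If $s\ge d/2$, take $f=g=0$ and compare $c\equiv0$ with $c\equiv\epsilon/n$. The chi-squared divergence is $(1+\epsilon^2/n^2)^{\binom n2}-1=O(\epsilon^2)$, so a small $\epsilon$ suffices.

If $s<d/2$, use the testing version and sum all layers, drawn independently. When every layer has type 0, we have $c\equiv0$. Switch the layers to type 1 one at a time. At each switch, condition on the other layers and apply Lemma 1 with their sum as the background. There are $O(1)$ layers, so the law of the data changes by $O(\epsilon^{d/2})+o(1)$ in total variation.

Now $c=b^2\sum\omega_{kl}^2$. This lies in $[0,b^2]$ and equals $b^2$ unless $|x-y|_\infty<4H$. Replace it by the constant $b^2$. Given $f$, $g$ and the labels, each affected vertex pair contributes $O(b^4)$ to the squared Hellinger distance. By (A1), the expected total is at most a constant times
$$n^2H^db^4\lesssim\epsilon^{4s}/(n^2h^d)\le\epsilon^{4s}.$$

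For small $\epsilon$ and large $n$, a mixture of models with $\Sigma\equiv0$ is thus within total variation $\alpha$ of a mixture with $\Sigma\equiv b^2/4$. Since $b^2=a_0^2\epsilon^{2s}n^{-\gamma_T}$, the theorem follows. ∎

### Proof of Theorem 2

For $s\ge d/2$, use the same two-point comparison. For $s<d/2$, use the estimation version with zero background and a single layer. As there are $O(1)$ layers, we can choose this layer so that
$$w_n=\iint\sum_{\text{layer}}\omega_{kl}^2\,d\nu\,d\nu\gtrsim1 .$$
Fix $\epsilon$ so that Lemma 1 gives $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/4$ for large $n$.

The $t_k$ are centred. Under type $\iota$, the prior mean of $c(x,y)$ is therefore $-(1-\iota)b^2\sum\omega_{kl}^2(x,y)$. The average of $\sum\omega_{kl}^2$ over vertex pairs is a bounded U-statistic, so it equals $w_n+O_P(n^{-1/2})$.

Given the labels, $c(Y_i,Y_j)$ and $c(Y_{i'},Y_{j'})$ are independent unless their blocks share a cell. That requires one of $Y_i,Y_j$ to be within $2H$ of one of $Y_{i'},Y_{j'}$. The expected fraction of such pairs of vertex pairs is $O(1/n+H^d)=O(1/n)$. Since $|c|\lesssim a^2$, the expected conditional variance of $\bar\Sigma_n$ is $O(a^4/n)$.

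This variance is $o(b^4)$, because (A1) gives $(h/H)^{4s}\ge(n^2h^d)^{-1}\gg1/n$. Hence, under type $\iota$,
$$4\bar\Sigma_n=-(1-\iota)b^2w_n+o_P(b^2).$$
Suppose an estimator had worst-case mean error below a sufficiently small multiple of $b^2$. By Markov's inequality, comparing it with $-b^2w_n/8$ would distinguish $\mathbb Q_0$ from $\mathbb Q_1$ with total error below $1/2$. This contradicts the total variation bound. Finally, $b^2=a_0^2\epsilon^{2s}n^{-\gamma_E}$. ∎

### Proof of Theorem 3

**(1) Kernel bounds.** The kernel $\Pi_h$ is symmetric and vanishes unless its arguments share a cube. Equivalence of norms on polynomials gives $|\Pi_h|\lesssim h^{-d}$. Therefore $\int|\Pi_h(x,\cdot)|\,d\nu\lesssim1$. Also $\int\Pi_h(x,\cdot)\,d\nu=1$, since the projection preserves constants.

Let $P_h^\perp$ be the identity minus the projection. By Taylor approximation, $\|P_h^\perp u\|_{L^2(\nu)}\lesssim h^t$ whenever $u$ has bounded $t$-Hölder norm and $0<t\le s$.

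Suppose $h^d\le1/n$, and let $X_1,\dots,X_m$ be i.i.d. objects carrying labels $Y_i\sim\nu$. Then
$$\mathrm{Var}\Big[\frac1{m(m-1)}\sum_{i\ne i'}\{u_1(X_i)-\Pi_h(Y_i,Y_{i'})u_2(X_i,X_{i'})\}\Big]\lesssim\frac{Eu_1^2+E|\Pi_h|u_2^2}{n^2h^d}.\tag{A9}$$
This follows from the Hoeffding decomposition. The first-order terms carry a factor $1/m\lesssim(n^2h^d)^{-1}$ and are bounded by Cauchy–Schwarz with weight $|\Pi_h|$. The second-order term carries a factor $O(m^{-2})$, and $\Pi_h^2\lesssim h^{-d}|\Pi_h|$.

**(2) Two rows.** Put
$$\bar c(x)=\frac1m\sum_{j\in J}c(x,Y_j),\qquad e(i,i')=Z(i,i')-1(i=i')\,\bar c(Y_i).$$
Given the row labels $Y_I$, the columns, each taken with its label and its edges to $I$, are i.i.d. A direct calculation of the mean, and (A9) with bandwidth $H$, give
$$E[e(i,i')\mid Y_I]=\big\langle P_H^\perp f(Y_i,\cdot),\,P_H^\perp g(Y_{i'},\cdot)\big\rangle,\qquad \mathrm{Var}[e(i,i')\mid Y_I]\lesssim\frac1{n^2H^d}.\tag{A10}$$
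In particular, $E[e(i,i')^2\mid Y_I]\lesssim H^{4s}+(n^2H^d)^{-1}$.

**(3) All rows.** Now condition instead on the column labels $Y_J$, so that the rows are i.i.d. The difference $T-m^{-1}\sum_{i\in I}\bar c(Y_i)$ is a U-statistic with kernel $e(i,i)-\Pi_h(Y_i,Y_{i'})e(i,i')$. Its conditional mean is
$$R=\frac1{m(m-1)}\sum_{j\ne j'\in J}\{\chi(Y_j,Y_j)-\Pi_H(Y_j,Y_{j'})\chi(Y_j,Y_{j'})\},$$
where
$$\chi(y,y')=\big\langle P_h^\perp f(\cdot,y),\,P_h^\perp g(\cdot,y')\big\rangle .$$
Since $|\chi|\lesssim h^{2s}$ and $n^2H^d\ge1$, (A9) gives $ER^2\lesssim h^{4s}$. Apply (A9) to the conditional variance, then average over $Y_J$ using (A10). This gives
$$E\Big(T-\frac1{m^2}\sum_{i\in I,\,j\in J}c(Y_i,Y_j)\Big)^2\lesssim h^{4s}+\frac{H^{4s}}{n^2h^d}+\frac1{n^4h^dH^d}\lesssim n^{-2\gamma_E}.\tag{A11}$$
The last step uses (A1) with $\beta=s$ if $s<d/2$, and $h=H=n^{-1/d}$ otherwise.

Averaging the double sum in (A11) over all $(I,J)$ gives $4\bar\Sigma_n$. Jensen's inequality completes the proof. ∎

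### Proof of Theorem 4

Let $X$ be a sum of independent variables, each at most $K$ in absolute value, with $EX=\mu\ne0$. Then, for $t\ge0$,
$$\mathrm{Prob}(|X|\le t)\lesssim\big\{(t+K)/|\mu|\big\}^{2/3}.\tag{A12}$$
To prove this, we may assume $t\le|\mu|/2$ and $\sigma^2=\mathrm{Var}X>0$. Chebyshev's inequality gives the bound $4\sigma^2/\mu^2$, and the Berry–Esseen inequality gives $O((t+K)/\sigma)$. Their geometric mean with weights $1/3$ and $2/3$ is (A12).

Below, "small" means at most $\alpha/10$, and $r=n^{-\gamma_T}\ge1/n$. The variable $\int\bar c\,d\nu$ has mean $4\bar\Sigma$ and is a sum of independent terms bounded by $1/m$. So for any $C_3$ we can choose $C$ such that $|\bar\Sigma|\ge Cr$ implies
$$\Big|\int\bar c\,d\nu\Big|\ge C_3r\tag{A13}$$
except with small probability.

**(1) The case $s\ge d/4$.** Here $\gamma_T=\gamma_E$. By (A11), for large $C_1$,
$$\Big|T-\frac1m\sum_{i\in I}\bar c(Y_i)\Big|\le C_1r$$
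except with small probability. This gives the level. For the power, fix column labels satisfying (A13) and apply (A12) to the rows. If $C_3$ is large, then $|m^{-1}\sum_i\bar c(Y_i)|>2C_1r$ except with small probability, and the test rejects.

**(2) Error bounds when $s<d/4$.** The event $N>m$ has probability $o(1)$, so we may analyse the test as if unlimited independent rows were available. Given $Y_J$, the cubes of any one grid are then independent.

On the $2^\ell h$-grid, each cube is a twin cube with probability of order $n^2(2^\ell h)^{2d}$. The expected number of twin cubes is therefore of order $M_\ell$, and on the $h$-grid we have $w_Q|\Pi_h|\lesssim1/M_0$. Given that $Q$ is a twin cube, its labels $x,x'$ are independent with law $\nu(\cdot\mid Q)$.

Write
$$D_Q=\tfrac12\{\bar c(x)+\bar c(x')\}+e_Q .$$
By (A10), given the row labels, $e_Q$ has variance $O((n^2H^d)^{-1})$ and mean
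$$\tfrac12\big\langle P_H^\perp\{f(x,\cdot)-f(x',\cdot)\},\ P_H^\perp\{g(x,\cdot)-g(x',\cdot)\}\big\rangle .$$
If $s\le1$, each difference is $O(|x-x'|^s)$. If $s>1$, each has $(s-1)$-Hölder norm $O(|x-x'|)$. In both cases the mean is $O(|x-x'|^{2(s-\beta)}H^{2\beta})$. By (A1), on the $2^\ell h$-grid,
$$E[e_Q^2\mid\text{row labels}]\lesssim2^{4\ell(s-\beta)}M_0r^2=2^{-2\eta\ell}M_\ell r^2 .\tag{A14}$$
By Markov's inequality and a union bound, the probability that $|e_Q|>\lambda_\ell$ for some $\ell$ and some twin cube is at most a constant times
$$\sum_\ell 2^{-2\eta\ell}M_\ell^2r^2/\lambda_\ell^2=C_1^{-2}\sum_\ell2^{-\eta\ell}\lesssim C_1^{-2}.$$

Let $S$ be $T^*$ with each $D_Q$ replaced by $\{\bar c(x)+\bar c(x')\}/2$. The weights $w_Q$ turn expected sums over twin cubes into integrals against $\nu\otimes\nu$. Also, for any $u_1,u_2\in L^2(\nu)$,
$$\tfrac12\iint\Pi_h(x,x')\{u_1(x)-u_1(x')\}\{u_2(x)-u_2(x')\}\,d\nu\,d\nu=\langle P_h^\perp u_1,P_h^\perp u_2\rangle .$$
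It follows that $E[T^*-S\mid Y_J]=R$, with $R$ as in the previous proof, and again $ER^2\lesssim h^{4s}=r^2$. By independence of the cubes and (A14), the expected conditional variance is $O(M_0\cdot M_0^{-2}\cdot M_0r^2)$. Thus $E(T^*-S)^2\lesssim r^2$.

Fix $C_1\ge1$ so large that, under every model in $\mathcal P$ and except with small probability,
$$|T^*-S|\le C_1r\quad\text{and}\quad|e_Q|\le\lambda_\ell\ \text{ for all twin cubes at all levels }\ell.\tag{A15}$$
Under the null, $\bar c=0$ and $S=0$, so (A15) gives the level.

**(3) Power when $s<d/4$.** Fix column labels satisfying (A13). We distinguish two cases, using a large constant $C_2$.

First suppose that $\nu(|\bar c|>6\lambda_\ell)\ge C_2/M_\ell$ for some level $\ell$. For i.i.d. variables $X,X',X''$, the identity $2X=(X+X')+(X+X'')-(X'+X'')$ implies
$$\mathrm{Prob}(|X+X'|>4\lambda_\ell)\ge\tfrac13\mathrm{Prob}(|X|>6\lambda_\ell).$$
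Apply this within each cube of the $2^\ell h$-grid. The expected number of twin cubes with $|\bar c(x)+\bar c(x')|/2>2\lambda_\ell$ is then $\gtrsim C_2$. By independence, we can fix $C_2$ so that such a cube exists except with small probability. On (A15), the test then rejects.

Otherwise $\nu(|\bar c|>6\lambda_\ell)<C_2/M_\ell$ at every level. The thresholds increase with $\ell$, and the last level $\ell_1$ has $M_{\ell_1}\asymp n$. Since $|\bar c|\le1$,
$$\int_{|\bar c|>6\lambda_0}|\bar c|\,d\nu\le\sum_{\ell<\ell_1}\frac{6C_2\lambda_{\ell+1}}{M_\ell}+\frac{C_2}{M_{\ell_1}}\lesssim C_1C_2r .$$

Choose a constant $\ell_0$. We have $\ell_0\le\ell_1$ for large $n$, because $nh^d\to0$. Let $S'$ be $S$ with $\bar c$ replaced by $\bar c\,1(|\bar c|\le6\lambda_{\ell_0})$. Then
$$\mathrm{Prob}(S\ne S'\mid Y_J)\lesssim C_2M_0/M_{\ell_0}=C_22^{-d\ell_0},$$
which is small for a suitable $\ell_0$.

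Given $Y_J$, the sum $S'$ has independent terms, each of size $O(\lambda_{\ell_0}/M_0)=O(C_12^{d\ell_0}r)$. Its mean is the integral of the truncated $\bar c$, which has absolute value at least $C_3r-O(C_1C_2r)$. By (A12), we can choose $C_3$ so that $|S'|>2C_1r$ except with small probability. On (A15), the test again rejects.

The constants were chosen in the order $C_1,C_2,\ell_0,C_3,C$, and the exceptional probabilities sum to less than $\alpha$ for large $n$. ∎
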